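\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\sE}{\mathsf E}
\newcommand{\eps}{\varepsilon}

\title{Transient regime and rate of convergence of the\\ Bouncy Particle Sampler without refreshment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
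\maketitle

\begin{abstract}
The Bouncy Particle Sampler is normally run with random refreshments of the velocity, and the known bounds on its rate of convergence rely on them. Without refreshment, its fluid limit for a target $\exp(-U/\eps)$ with convex $U$ is a geodesic on a level set, which makes no progress toward the mode. We show that the sampler does descend, on the much longer time scale $\eps^{-3/2}$, and we compute its speed. The speed is an explicit expression in the first three derivatives of $U$, and it comes from an adiabatic invariant of convex billiards.

For generic convex potentials in any dimension $N\ge2$, we deduce that reaching the typical set takes of order $\eps^{-2}$ bounces. In the plane we obtain a closed ordinary differential equation and a total variation cutoff at an explicit time. The same mechanism determines the rate of convergence at a fixed target. For Gaussian targets in any dimension $N\ge 2$, outside finitely many resonances between the eigenvalues of the precision matrix, the total variation distance from almost every starting point lies between $e^{-C\sqrt t}$ and $e^{-c\sqrt t}$ for large $t$. The lower bound holds for every Gaussian target and every starting point.
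\end{abstract}

\section{Introduction}

The Bouncy Particle Sampler \cite{PdW,BVD} is one of the basic Monte Carlo algorithms built on piecewise deterministic Markov processes (PDMPs). A particle travels along straight lines and, at random times, is reflected in the level set of the potential through its current position. These bounces already preserve the target distribution. They need not make the process irreducible, since for an isotropic Gaussian target they conserve angular momentum \cite{BVD}. The velocity is therefore also refreshed, at a rate that the user has to choose.

In this paper we determine how fast the bounces work on their own. To our knowledge, the existing rates of convergence in dimension two or more all require refreshment. This applies to the drift conditions of \cite{DBD,DGM}, the hypocoercive estimates of \cite{ADNR,LW} and the entropy estimates of \cite{LL}; see \cite{Bsurvey} for a survey. The Zig-Zag Sampler, in contrast, is known to be exponentially ergodic on Gaussian targets with no refreshment at all \cite{BRZ}.

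Fluid limits describe a sampler that starts far from the bulk of its target \cite{CRR,FMMP}. Agrawal, Bierkens, Kamatani and Roberts \cite{ABKR} developed them for PDMP samplers with target $\exp(-U/\eps)$, where $U$ is convex and $\eps\to0$. They found that the Bouncy Particle Sampler \emph{snaps} to a level set of $U$. It bounces about $\eps^{-1/2}$ times per unit time and follows a geodesic of that level set, so that in their limit further descent requires a refreshment. They estimated the number of jumps needed to reach a fixed sublevel set as $\eps^{-1/2}$ for a fixed refreshment rate, $\eps^{-1/4}$ for a tuned rate, and $O(1)$ for the Forward Event-Chain Sampler. Their limit does not say whether a snapping particle ever leaves its level set unaided. This question governs both the burn-in and the rate of convergence of the sampler without refreshment.

We answer it by regarding a bounce as one step of a billiard inside a randomly chosen level set. Nearly tangential billiard trajectories have an adiabatic invariant, which goes back to Lazutkin \cite{Laz}; see also \cite{MM}. Because of this invariant, the leading changes of level cancel along a geodesic. We compute the next term by the perturbed test function method \cite{PSV}, and find that it is minus a square. This gives the following results.

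\begin{itemize}
\item[(i)] In every dimension the potential decreases at speed $\eps^{3/2}D$, where $D\ge0$ is the explicit function \eqref{eq:D} (Theorem~\ref{thm:fluid}).
\item[(ii)] Under a generic non-degeneracy condition, the sampler reaches the typical set after a time of order $\eps^{-3/2}$ and a number of bounces of order $\eps^{-2}$ (Theorem~\ref{thm:cost}).
\item[(iii)] In the plane both constants are explicit, and the distance to equilibrium has a cutoff (Theorem~\ref{thm:plane}).
\item[(iv)] For non-resonant Gaussian targets in every dimension, the distance to equilibrium decays as a stretched exponential with exponent exactly $1/2$. The sampler is not geometrically ergodic for any Gaussian target in dimension two or more (Theorem~\ref{thm:rate}).
\end{itemize}

Section~\ref{sec:pdmp} reduces the sampler to a Markov chain on lines and expands one step of this chain. Section~\ref{sec:fluid} presents (i)--(iii), and Section~\ref{sec:rate} presents (iv). Section~\ref{sec:discussion} discusses consequences and open questions. The fluid limit is proved in Appendix~\ref{app:fluid}, and the results in total variation are proved in Appendix~\ref{app:gauss}.

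\subsection{Setting for the fluid limit}

As in \cite{ABKR}, the targets are
\[
\Pi^\eps(\dif x)\propto\exp(-\eps^{-1}U(x))\,\dif x,\qquad x\in\R^N,
\]
with $N\ge2$ fixed. For a Bayesian posterior, $\eps^{-1}$ plays the role of the sample size. Bounces conserve speed, so we take the state space $\sE=\R^N\times\mathbb S^{N-1}$. We write $\bar\Pi^\eps$ for the product of $\Pi^\eps$ with the uniform distribution on the sphere, and $\|\cdot\|$ for the total variation distance, with values in $[0,1]$.

\subsection{Problem setup}

The following assumption is in force throughout.

\begin{assumption}\label{ass:convex}
The potential $U$ is smooth, $\nabla^2U$ is positive definite everywhere, and $U(x)\to\infty$ as $|x|\to\infty$. Its minimiser is the origin, and $U(0)=0$.
\end{assumption}

Let $(X^\eps_t,V^\eps_t)$ be the sampler without refreshment, $P^\eps_t$ its semigroup, and $J^\eps_t$ the number of bounces up to time $t$. We use $J^\eps_t$ as the measure of computational cost; its relation to gradient evaluations is explained in \cite[Section 2.3]{ABKR}. For $\gamma>0$ put
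\[
\tau^\eps_\gamma=\inf\{t\ge0:U(X^\eps_t)\le\gamma\}.
\]
Under $\Pi^\eps$ the potential is of order $\eps$. To reach the typical set we therefore let $\gamma$ tend to zero with $\eps$. The letters $c$ and $C$ denote positive constants that may change from line to line.

\section{The Bouncy Particle Sampler as a random billiard}\label{sec:pdmp}

\subsection{The generator and the line chain}

The sampler has extended generator
\[
\mathcal L^\eps f(x,v)=v^\top\nabla_xf(x,v)+\eps^{-1}(v^\top\nabla U(x))_+\bigl(f(x,B(x)v)-f(x,v)\bigr),
\]
where
\[
B(x)v=v-2\,\frac{v^\top\nabla U(x)}{|\nabla U(x)|^2}\,\nabla U(x).
\]
It leaves $\bar\Pi^\eps$ invariant \cite{BVD}.

On each line, $U$ has a unique minimum. We can thus identify the space of oriented lines with the \emph{tangency set}
\[
\cT=\{(x,v)\in\sE:v^\top\nabla U(x)=0\}.
\]
The \emph{level} of a line $\ell=(x,v)\in\cT$ is $h(\ell)=U(x)$. We extend $h$ to $\sE$ as a function that is constant along lines. For $u>0$, the set $\cT_u=\{\ell\in\cT:h(\ell)=u\}$ is the unit tangent bundle of $\{U=u\}$.

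For $\sigma\in\R$, let $y=x+tv$ be the point such that $U(y)=h(\ell)+\sigma^2/2$ and $t$ has the sign of $\sigma$. If $y\neq0$, let $S_\sigma\ell$ be the line through $y$ with direction $B(y)v$.

No bounce occurs before the particle passes the tangency point of its current line. From then on, the integrated rate equals $\eps^{-1}$ times the increase of $U$. Hence, for a start $\ell_0\in\cT$, the successive lines form the Markov chain
\begin{equation}\label{eq:chain}
\ell_k=S_{\sqrt\eps\,\xi_k}\ell_{k-1},\qquad \xi_k=\sqrt{2E_k},
\end{equation}
where the $E_k$ are independent standard exponential variables. We call it the \emph{line chain}, and we write $s_k$ for the time at which the particle passes the tangency point of $\ell_k$. The Rayleigh variables $\xi_k$ have moments
\begin{equation}\label{eq:moments}
m_1=\sqrt{\pi/2},\quad m_2=2,\quad m_3=3m_1,\quad m_4=8,\quad m_6=48.
\end{equation}

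\subsection{Averaging beyond the geodesic flow}

Put $\kappa(x,v)=v^\top\nabla^2U(x)v$. The snapping limit of \cite{ABKR} is the geodesic flow $\Phi_s$ on $\cT_u$, whose generator is
\[
\cG=v^\top\nabla_x-\frac{\kappa}{|\nabla U|^2}\,\nabla U^\top\nabla_v.
\]
For $x\ne0$ define
\begin{equation}\label{eq:D}
\psi=\frac16\log\frac{\kappa}{|\nabla U|^4},\qquad
\Gamma=\frac{\nabla^3U[v,v,v]}{\kappa}-6\,\frac{v^\top\nabla^2U\,\nabla U}{|\nabla U|^2},\qquad
D=\frac{\Gamma^2}{\sqrt{2\pi\kappa}}.
\end{equation}
Differentiation gives
\begin{equation}\label{eq:Gformulas}
\cG\log|\nabla U|^2=2\,\frac{v^\top\nabla^2U\,\nabla U}{|\nabla U|^2},\qquad
\cG\log\kappa=\frac{\nabla^3U[v,v,v]}{\kappa}-\cG\log|\nabla U|^2,
\end{equation}
so $\Gamma=6\,\cG\psi$. We also write
\[
\cZ=2\kappa^{-1/2}\cG,\qquad b=\cZ\psi=\frac{\Gamma}{3\sqrt\kappa},\qquad\text{so that}\quad 9b^2=\sqrt{2\pi/\kappa}\;D.
\]
The following expansion is proved in Appendix~\ref{app:expansion}.

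\begin{proposition}\label{prop:expansion}
Let $\ell'=S_\sigma\ell$, and define $\sigma'$, with the sign of $\sigma$, by $h(\ell')+\sigma'^2/2=h(\ell)+\sigma^2/2$. Let $f$ be smooth on $\{h>0\}\subset\cT$. As $\sigma\to0$, locally uniformly on $\{h>0\}$,
\begin{align}
f(\ell')-f(\ell)&=\sigma\,\cZ f+\tfrac12\sigma^2(\cZ^2f-b\,\cZ f)+O(|\sigma|^3),\label{eq:expf}\\
\sigma'e^{\psi(\ell')}&=\sigma e^{\psi(\ell)}\bigl(1+O(|\sigma|^3)\bigr),\label{eq:adiabatic}\\
h(\ell')-h(\ell)&=\sigma^3b+\tfrac12\sigma^4(\cZ b-3b^2)+O(|\sigma|^5),\label{eq:exph}
\end{align}
with coefficients evaluated at $\ell$. For $\sigma>0$, the travel time between the two tangency points is $2\sigma\kappa^{-1/2}+O(\sigma^2)$.
\end{proposition}

Equation \eqref{eq:adiabatic} is the form that Lazutkin's invariant takes here. By \eqref{eq:exph}, one bounce changes the level by an amount of order $\eps^{3/2}$. Since $b$ is a derivative along geodesics, this term can be absorbed into a corrector. Define
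\[
h_\eps=h-3\eps\psi-\eps^{3/2}b/m_1.
\]
By \eqref{eq:moments}, \eqref{eq:expf} and \eqref{eq:exph}, the terms of order up to $\eps^2$ in the mean increment of $h_\eps$ are
\begin{equation}\label{eq:drift}
\eps^{3/2}(m_3-3m_1)\,b+\eps^2\bigl[4(\cZ b-3b^2)-3(\cZ b-b^2)-\cZ b\bigr]=-9\eps^2b^2.
\end{equation}
This identity drives the descent.

\begin{remark}\label{rem:einstein}
To leading order the increment of $h_\eps$ is $\eps^{3/2}b\,(\xi^3-3\xi)$, which has variance $18\eps^3b^2$. The drift \eqref{eq:drift} is $-(2\eps)^{-1}$ times this variance. This is the relation between drift and variance for a diffusion with invariant density $e^{-h/\eps}$.
\end{remark}

\section{Fluid limit on the long time scale}\label{sec:fluid}

In this section the sampler starts from a point $z\in\cT$ of level $u_0>0$. A start with $v^\top\nabla U(x)<0$ reaches $\cT$ by free flight in a time that does not depend on $\eps$, and so is covered as well if its line misses the origin.

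\subsection{The speed of descent}

For $S>0$ let $\cA_Sf=S^{-1}\int_0^Sf\circ\Phi_s\,\dif s$. The extreme long-run averages of $D$ along the geodesics of a level set are
\[
D_-(u)=\sup_{S>0}\,\min_{\cT_u}\cA_SD,\qquad D_+(u)=\inf_{S>0}\,\max_{\cT_u}\cA_SD.
\]
The integral of $D$ against any invariant probability measure of $\Phi_s$ on $\cT_u$ lies between them, so $0\le D_-\le D_+$. The next theorem is proved in Appendix~\ref{app:thmfluid}.

\begin{theorem}\label{thm:fluid}
Let $0<\gamma<u_0$ and $T>0$. As $\eps\to0$,
\[
\sup_{t\le\tau^\eps_\gamma\wedge T\eps^{-3/2}}\Bigl|U(X^\eps_t)-u_0+\eps^{3/2}\int_0^tD(X^\eps_s,V^\eps_s)\,\dif s\Bigr|\longrightarrow0
\]
in probability. The processes $t\mapsto U\bigl(X^\eps_{(t\eps^{-3/2})\wedge\tau^\eps_\gamma}\bigr)$ are tight in $C[0,T]$. Almost surely, every limit $u$ is Lipschitz and satisfies
\[
D_-(u(t))\le-\dot u(t)\le D_+(u(t))
\]
for almost every $t$ such that $u(t)>\gamma$.
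\end{theorem}

\subsection{The cost of reaching the typical set}

The speed $D$ vanishes along a geodesic exactly when $\psi$ is constant on it. This happens for every geodesic if $U$ is isotropic. We exclude such geodesics.

\begin{assumption}\label{ass:nondeg}
The eigenvalues of $\nabla^2U(0)$ are distinct, and for $0<u\le u_0$ there is no complete geodesic of $\{U=u\}$ along which $\kappa/|\nabla U|^4$ is constant.
\end{assumption}

\begin{proposition}\label{prop:gauss}
If $U(x)=x^\top Ax/2$ and the eigenvalues of $A$ are distinct, then Assumption~\ref{ass:nondeg} holds for every $u_0$.
\end{proposition}

\begin{remark}
Assumption~\ref{ass:nondeg} is generic. A geodesic that violates it solves the $2N$ equations $v^\top\nabla U=0$ and $\cG^k\Gamma=0$, $0\le k\le2N-2$, on a space of dimension $2N-1$. These are independent conditions on the jet of $U$, because $\cG^k\Gamma$ equals $\kappa^{-1}\nabla^{k+3}U[v,\dots,v]$ plus terms with fewer derivatives. By Thom's transversality theorem they have no solution for generic $U$.
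\end{remark}

Proposition~\ref{prop:gauss} and the following theorem are proved in Appendix~\ref{app:cost}.

\begin{theorem}\label{thm:cost}
Suppose that Assumption~\ref{ass:nondeg} holds. Let $\gamma_\eps\to0$ with $\gamma_\eps/\eps\to\infty$, and put $\tau^\eps=\tau^\eps_{\gamma_\eps}$. Then
\[
0<t_-:=\int_0^{u_0}\frac{\dif u}{D_+(u)}\ \le\ t_+:=\int_0^{u_0}\frac{\dif u}{D_-(u)}<\infty.
\]
There are constants $c,C>0$ such that, for every $\eta>0$, with probability tending to one,
\[
t_--\eta\le\eps^{3/2}\tau^\eps\le t_++\eta,\qquad c\le\eps^2J^\eps_{\tau^\eps}\le C.
\]
\end{theorem}

\begin{remark}[Computational cost]
The cost $\eps^{-2}$ is the fourth power of the cost found in \cite{ABKR} for a fixed refreshment rate. A refreshment rate $\rho=o(\eps^{3/2})$ does not reduce it, since with high probability no refreshment then occurs before $\tau^\eps$.
\end{remark}

\subsection{Planar targets}

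If $N=2$, a geodesic runs around a level curve. Since $\kappa$ and $\Gamma^2$ are even in $v$, they are functions on that curve. Write $\oint_u$ for the integral over $\{U=u\}$ with respect to arc length. Taking $S$ equal to the perimeter shows that $D_-=D_+$. Theorem~\ref{thm:fluid} therefore gives the deterministic fluid limit
\begin{equation}\label{eq:ode}
\dot u=-\bar D(u),\qquad \bar D(u)=\frac1{\oint_u1}\oint_u\frac{\Gamma^2}{\sqrt{2\pi\kappa}}.
\end{equation}
The time at which this equation reaches zero is the mixing time. See Appendix~\ref{app:plane} for the proof.

\begin{theorem}\label{thm:plane}
Let $N=2$. In the setting of Theorem~\ref{thm:cost}, in probability,
\[
\eps^{3/2}\tau^\eps\to t_*:=\int_0^{u_0}\frac{\dif u}{\bar D(u)},\qquad
\eps^2J^\eps_{\tau^\eps}\to n_*:=\int_0^{u_0}\frac{\oint_u\kappa^{1/2}}{\oint_u\Gamma^2\kappa^{-1/2}}\,\dif u.
\]
Moreover,
\[
\lim_{\eps\to0}\bigl\|P^\eps_{t\eps^{-3/2}}(z,\cdot)-\bar\Pi^\eps\bigr\|=
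\begin{cases}1,&t<t_*,\\0,&t>t_*.\end{cases}
\]
\end{theorem}

\begin{remark}[Gaussian targets]\label{rem:gauss2}
Let $U=(a_1x_1^2+a_2x_2^2)/2$ with $a_1\neq a_2$. Parametrise $\{U=u\}$ by $(\sqrt{2u/a_1}\cos\phi,\sqrt{2u/a_2}\sin\phi)$ and put $w=a_1\cos^2\phi+a_2\sin^2\phi$. Then $\kappa=a_1a_2/w$, $|\nabla U|^2=2uw$, and $\kappa^{1/2}\dif s=\sqrt{2u}\,\dif\phi$. Hence $\Gamma^2/\kappa=9(w'/w)^2/(2u)$. The Fourier series of $\log w$ shows that $(w'/w)^2$ has mean $2(\sqrt{a_1}-\sqrt{a_2})^2/\sqrt{a_1a_2}$. Therefore
\[
n_*=\frac{\sqrt{a_1a_2}}{18\,(\sqrt{a_1}-\sqrt{a_2})^2}\;u_0^2.
\]
\end{remark}

\section{Rate of convergence for Gaussian targets}\label{sec:rate}

We now fix the target and let time tend to infinity. Let $U(x)=x^\top Ax/2$ and $\eps=1$, and drop $\eps$ from the notation. After a rotation, $A$ is diagonal with entries $0<a_1\le\dots\le a_N$. We call $A$ \emph{non-resonant} if
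\begin{equation}\label{eq:nonres}
a_1<\dots<a_N\qquad\text{and}\qquad a_i+a_j\ne a_k\quad\text{for all }i,j,k,
\end{equation}
where $i=j$ is allowed.

\begin{theorem}\label{thm:rate}
Let $N\ge2$.
\begin{enumerate}
\item[(i)] For every $A$ there is $C>0$ such that, for every $z\in\sE$ and all sufficiently large $t$,
\[
\|P_t(z,\cdot)-\bar\Pi\|\ge e^{-C\sqrt t}.
\]
\item[(ii)] If $A$ is non-resonant, there is $c>0$ such that, for almost every $z\in\sE$ and all sufficiently large $t$,
\[
\|P_t(z,\cdot)-\bar\Pi\|\le e^{-c\sqrt t}.
\]
\end{enumerate}
\end{theorem}

The exponent can be read off from Section~\ref{sec:fluid}. By scaling, a line of level $u$ behaves as a line of level one with $\eps=1/u$. It takes about $u^2$ bounces to come down, and each bounce takes a time of order one. At time $t$ the levels above $\sqrt t$ are thus out of equilibrium, and their probability is roughly $e^{-\sqrt t}$.

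The upper bound meets a second obstacle. For each $j$, the lines contained in the hyperplane $\{x_j=0\}$ form an invariant set, and the sampler might linger near it. Put
\[
\sE^\circ=\{(x,v)\in\sE:(x_j,v_j)\ne(0,0)\text{ for all }j\},\qquad\cT^\circ=\cT\cap\sE^\circ.
\]
The line chain has the invariant distribution $\mu(\dif\ell)\propto e^{-h(\ell)}\dif\ell$, where $\dif\ell$ is the measure on lines that is invariant under rigid motions; see \eqref{eq:pair}. Let $\cE(f)=\frac12\E_\mu[(f(\ell_1)-f(\ell_0))^2]$. One inequality controls both the tails and the invariant sets.

\begin{proposition}\label{prop:hardy}
If $A$ is non-resonant, there are a compact set $\mathcal K\subset\cT^\circ$ and $c>0$ such that
\[
\cE(f)+\int_{\mathcal K}f^2\,\dif\mu\ \ge\ c\int\frac{f^2}{1+h}\,\dif\mu\qquad\text{for all }f\in L^2(\mu).
\]
\end{proposition}

Proposition~\ref{prop:hardy} is proved in Appendix~\ref{app:hardy}, and Theorem~\ref{thm:rate} in Appendix~\ref{app:rate}. Repulsion from the invariant sets is obtained by ruling out invariant measures on transverse directions. This idea comes from the theory of random matrix products \cite{Fur,Led} and of stochastic flows \cite{BS}.

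\begin{remark}\label{rem:res}
If two eigenvalues coincide, an angular momentum is conserved and there is no convergence. If $a_k=2a_j$, the matrices \eqref{eq:axis} that describe the motion near the $k$-th axis are antidiagonal, and the argument for repulsion fails. We do not determine the rate in that case, nor when $a_k=a_i+a_j$ with $i\ne j$.
\end{remark}

\section{Discussion}\label{sec:discussion}

For a generic convex potential, snapping delays the Bouncy Particle Sampler but does not trap it. The randomness of the bounce times is enough to bring the particle to the typical set. The delay is severe, however. With $\eps$ the inverse sample size, the burn-in is quadratic in the sample size. At a fixed Gaussian target, geometric ergodicity is lost. Refreshment, or a randomised bounce, is therefore needed for speed even on targets where it is not needed for convergence.

Remark~\ref{rem:gauss2} has a further practical consequence. The descent is driven by anisotropy, and its cost diverges as the target becomes isotropic. A good preconditioner thus makes refreshment more important.

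Several questions remain. For $N\ge3$, Theorem~\ref{thm:fluid} identifies the instantaneous speed but does not give a closed equation for the level. The geodesic flow can have many invariant measures, and one would have to follow the slow motion among them. Our constants are not explicit in the dimension. It would also be of interest to settle the resonant cases of Remark~\ref{rem:res}, and to extend Theorem~\ref{thm:rate} to other tails.

\appendix

\section{Proof of the fluid limit}\label{app:fluid}

We first expand a single bounce, then sum the expansion over a band of levels, and finally pass through the levels near the minimiser by scaling.

\subsection{Proof of Proposition~\ref{prop:expansion}}\label{app:expansion}

For $\ell=(x,v)\in\cT$ write $U(x+tv)-h(\ell)=t^2k(\ell,t)/2$, with $k$ smooth and positive. The function $\sigma=t\sqrt{k(\ell,t)}$ has a positive derivative in $t$. Hence $(\ell,\sigma)$ are smooth coordinates for the point $(x+tv,v)\in\sE$. In these coordinates the reflection is the involution
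\[
\iota(\ell,\sigma)=(\ell',-\sigma').
\]
It is smooth on $\{h>0\}$ and fixes the points with $\sigma=0$.

\emph{First-order terms.} The bounce takes place at $y=x+\sigma\kappa^{-1/2}v+O(\sigma^2)$, where
\[
\lambda:=v^\top\nabla U(y)=\sigma\kappa^{1/2}+O(\sigma^2).
\]
The new direction is $v-2\sigma\kappa^{1/2}\nabla U/|\nabla U|^2+O(\sigma^2)$, and the new tangency point is reached after a further time $\sigma\kappa^{-1/2}+O(\sigma^2)$. This gives the travel time and shows that $f(\ell')-f(\ell)=\sigma\cZ f+O(\sigma^2)$.

Minimising the Taylor expansion of $t\mapsto U(y+tv)$ gives
\[
\sigma^2=\frac{\lambda^2}{\kappa(y,v)}\Bigl(1+\frac{\lambda\,\nabla^3U(y)[v,v,v]}{3\kappa(y,v)^2}+O(\lambda^2)\Bigr).
\]
The same formula holds for $\sigma'^2$ with $B(y)v$ in place of $v$. This replaces $\lambda$ by $-\lambda$, and it changes $\kappa(y,v)$ by $-4\lambda\,v^\top\nabla^2U\,\nabla U/|\nabla U|^2+O(\lambda^2)$. Taking the ratio,
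\begin{equation}\label{eq:ratio}
\log\frac{\sigma'}\sigma=-\frac{\lambda\,\Gamma}{3\kappa}+O(\lambda^2)=-\sigma b+O(\sigma^2).
\end{equation}

\emph{Second-order terms.} Suppose that $F$ is smooth, $F\circ\iota=-F$ and $F=O(\sigma^2)$. Then $F=O(|\sigma|^3)$. Indeed, if $F=\sigma^2F_2(\ell)+O(|\sigma|^3)$, then $F\circ\iota$ has the same expansion, which forces $F_2=0$. By the first-order computation, this applies to
\[
f(\ell')-f(\ell)-\tfrac12\bigl(\sigma\cZ f(\ell)+\sigma'\cZ f(\ell')\bigr)
\qquad\text{and}\qquad
\log\frac{\sigma'}\sigma+\psi(\ell')-\psi(\ell).
\]
The first function gives \eqref{eq:expf}, because $\sigma'=\sigma-b\sigma^2+O(|\sigma|^3)$ by \eqref{eq:ratio}. The second gives \eqref{eq:adiabatic}.

Finally, put $\Delta=\psi(\ell')-\psi(\ell)=\sigma b+\frac12\sigma^2(\cZ b-b^2)+O(|\sigma|^3)$. By \eqref{eq:adiabatic},
\[
h(\ell')-h(\ell)=\tfrac12\sigma^2(1-e^{-2\Delta})+O(|\sigma|^5)=\sigma^2(\Delta-\Delta^2)+O(|\sigma|^5),
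\]
which is \eqref{eq:exph}. \qed

\subsection{Proof of Theorem~\ref{thm:fluid}}\label{app:thmfluid}

We shall also apply the next lemma to the potentials
\[
U_r(x)=r^{-2}U(rx)\quad(0<r\le1),\qquad U_0(x)=\tfrac12x^\top\nabla^2U(0)x.
\]
They satisfy Assumption~\ref{ass:convex}, and $U_r(x)$ is jointly smooth in $(r,x)$. The remainders in Proposition~\ref{prop:expansion}, and hence the constants below, are therefore uniform in $r\in[0,1]$.

\begin{lemma}\label{lem:sums}
Fix $0<\gamma<\gamma'$, $M,S>0$, and a smooth function $f$ on $\{h>0\}\subset\sE$. Let $\gamma<h(\ell_0)<\gamma'$, and let $\bar n$ be the minimum of $\lceil M\eps^{-2}\rceil$ and the first $n$ with $h(\ell_n)\notin(\gamma,\gamma')$. For small $\eps$ and $0<\eta\le1$, the following holds outside an event of probability $C\eps/\eta^2$. For all $n\le\bar n$ we have $\xi_n\le\log(1/\eps)$, and each of
\begin{gather}
h(\ell_n)-h(\ell_0)+\eps^2\sum_{k<n}\bigl(\sqrt{2\pi/\kappa}\,D\bigr)(\ell_k),\label{eq:suma}\\
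\eps^{3/2}\int_0^{s_n}f(X^\eps_s,V^\eps_s)\,\dif s-\eps^2\sum_{k<n}\bigl(\sqrt{2\pi/\kappa}\,f\bigr)(\ell_k),\label{eq:sumb}\\
\eps^2\sum_{k<n}\bigl(\sqrt{2\pi/\kappa}\,(f-\cA_Sf)\bigr)(\ell_k)\label{eq:sumc}
\end{gather}
is at most $\eta$ in absolute value.
\end{lemma}

\begin{proof}
Replace $\xi_k$ by $\xi_k\wedge\log(1/\eps)$. This alters the first $\lceil M\eps^{-2}\rceil$ steps with probability $O(\eps^p)$, and each moment by $O(\eps^p)$, for every $p$. Proposition~\ref{prop:expansion} now applies at every step up to $\bar n$.

Suppose that, given the first $k$ steps, an increment $\Delta_k$ over the next step has mean $\eps^2F(\ell_k)+O(\eps^{5/2})$ and second moment $O(\eps^3)$. There are $O(\eps^{-2})$ steps, so Doob's inequality shows that
\[
\max_{n\le\bar n}\Bigl|\sum_{k<n}\bigl(\Delta_k-\eps^2F(\ell_k)\bigr)\Bigr|
\]
has $L^2$ norm $O(\eps^{1/2})$. We use this three times.

For \eqref{eq:suma}, take the increments of $h_\eps=h+O(\eps)$. By \eqref{eq:drift}, $F=-9b^2=-\sqrt{2\pi/\kappa}\,D$.

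For \eqref{eq:sumb}, take $\Delta_k=\eps^{3/2}\int_{s_k}^{s_{k+1}}f\,\dif s$. The formula for the travel time gives $F=2m_1\kappa^{-1/2}f=\sqrt{2\pi/\kappa}\,f$.

For \eqref{eq:sumc}, let $\chi=-\int_0^S(1-s/S)f\circ\Phi_s\,\dif s$, so that $\cG\chi=f-\cA_Sf$. Take the increments of $\eps^{3/2}\chi$. Their sum is $O(\eps^{3/2})$, and $F=m_1\cZ\chi=\sqrt{2\pi/\kappa}\,(f-\cA_Sf)$.

Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fluid}]
Apply Lemma~\ref{lem:sums} with $\gamma'=2u_0$. The following statements hold with probability tending to one. By \eqref{eq:suma} and $D\ge0$, the chain does not leave $(\gamma,\gamma')$ upwards by step $\bar n$. If it leaves downwards, then $\tau^\eps_\gamma\le s_{\bar n}$. If it does not leave and $M$ is large, then $s_{\bar n}>T\eps^{-3/2}$, by \eqref{eq:sumb} with $f=1$. The lemma thus covers the time interval in the theorem.

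On $[s_n,s_{n+1}]$, both $U(X^\eps_t)-h(\ell_n)$ and the increments of the rescaled integrals are uniformly $o(1)$. The first claim now follows from \eqref{eq:suma} and \eqref{eq:sumb} with $f=D$. As $D$ is bounded on the band, the rescaled processes are tight and their limits are Lipschitz.

Extend $\cA_SD$ to be constant along lines. By \eqref{eq:sumb} and \eqref{eq:sumc}, the first claim also holds with $\cA_SD$ in place of $D$. The minimum and maximum of $\cA_SD$ over $\cT_u$ are continuous in $u$. Hence every limit satisfies
\[
\min_{\cT_{u(t)}}\cA_SD\le-\dot u(t)\le\max_{\cT_{u(t)}}\cA_SD
\]
for almost every $t$ with $u(t)>\gamma$. It remains to optimise over rational $S$.
\end{proof}

\subsection{Proofs of Proposition~\ref{prop:gauss} and Theorem~\ref{thm:cost}}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Since $\nabla^3U=0$, \eqref{eq:Gformulas} gives
\begin{equation}\label{eq:gaussGamma}
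\Gamma=3\,\cG\log\kappa=-3\,\cG\log|\nabla U|^2.
\end{equation}
If $\Gamma$ vanishes along a geodesic, then $\beta=\kappa/|\nabla U|^2$ is constant on it, and $\ddot x=-\beta Ax$. In an eigenbasis, $x_i(t)=r_i\cos(\sqrt{\beta a_i}\,t+\phi_i)$. The frequencies are distinct, so $\sum_ia_ix_i(t)^2$ is constant only if every $r_i$ is zero. This is impossible at a positive level.
\end{proof}

If no complete geodesic in a compact band of levels has $\Gamma\equiv0$, then $\cA_SD$ is bounded away from zero on that band for some $S$. Otherwise there would be arbitrarily long geodesic segments on which $\Gamma=0$, and a limit of their midpoints would lie on such a geodesic.

We apply this to $U_0$, using Proposition~\ref{prop:gauss}. By continuity in $r$, there are $S,c_0,\gamma_0>0$ such that
\begin{equation}\label{eq:uniformD}
\cA_SD\ge c_0\ \text{ on }\{1/4\le h\le2\},\quad\text{for each potential }U_r\text{ with }r^2\le\gamma_0.
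\end{equation}

\begin{lemma}\label{lem:final}
Suppose that the eigenvalues of $\nabla^2U(0)$ are distinct. There are $K_0$ and $C$ with the following property. Let $K\ge K_0$, and start from a point of $\cT_u$ with $K\eps<u\le\gamma_0$. With probability at least $1-C/K$, the sampler reaches a point of $\cT$ with level in $[K\eps/4,K\eps]$ within time $Cu^2\eps^{-3/2}$ and within $Cu^2\eps^{-2}$ bounces.
\end{lemma}

\begin{proof}
Divide space and time by $r=\sqrt u$. We obtain the sampler for $U_r$ with parameter $\eps'=\eps/u\le1/K_0$, started at level one. Apply Lemma~\ref{lem:sums} on $(1/2,3/2)$ with $\eta=1/8$. By \eqref{eq:suma}, \eqref{eq:sumc} and \eqref{eq:uniformD}, outside an event of probability $C\eps'$,
\[
h(\ell_n)\le5/4-c_1\eps'^2n\qquad(n\le\bar n),
\]
where $c_1>0$ does not depend on $M$. Take $M=1/c_1$. The level then leaves $(1/2,3/2)$ downwards by step $\bar n$, and it lands in $[1/4,1/2]$ if $K_0$ is large. By \eqref{eq:sumb} this takes a time at most $C\eps'^{-3/2}$.

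In the original units, the level has moved from $u$ into $[u/4,u/2]$ within time $Cu^2\eps^{-3/2}$ and within $Cu^2\eps^{-2}$ bounces, with failure probability at most $C\eps/u$. Repeat this until the level is at most $K\eps$. The successive starting levels exceed $K\eps$ and decrease at least geometrically. The conditional failure probabilities therefore sum to at most $2C/K$, and the times and bounce counts are bounded by geometric series.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
By Assumption~\ref{ass:nondeg} and the observation before \eqref{eq:uniformD}, $D_-$ is bounded away from zero on $[\gamma,u_0]$ for every $\gamma>0$. The function $D$ for $U$ at $(rx,v)$ is $r^{-2}$ times the function $D$ for $U_r$ at $(x,v)$. So \eqref{eq:uniformD} gives $D_-(u)\ge c_0/u$ for $u\le\gamma_0$, and $t_+<\infty$. Since $D_+$ is locally bounded, $t_->0$.

Fix $\gamma<\gamma_0\wedge u_0$, and apply Theorem~\ref{thm:fluid} with $\gamma/2$ and $T>t_+$. The limits are strictly decreasing until they reach $\gamma/2$. Hence the distance from $\eps^{3/2}\tau^\eps_\gamma$ to the interval
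\[
\Bigl[\int_\gamma^{u_0}\frac{\dif u}{D_+(u)},\ \int_\gamma^{u_0}\frac{\dif u}{D_-(u)}\Bigr]
\]
tends to zero in probability. By \eqref{eq:sumb} with $f=1$, $\eps^2J^\eps_{\tau^\eps_\gamma}$ lies between two constant multiples of $\eps^{3/2}\tau^\eps_\gamma$, up to an error that tends to zero. These constants depend only on the bounds for $\kappa$ on $\{U\le2u_0\}$.

Now apply Lemma~\ref{lem:final}, with $K=\gamma_\eps/\eps\to\infty$, from the first line of level at most $\gamma$. With probability tending to one, the rest of the descent adds at most $C\gamma^2$ to the rescaled time and to the rescaled bounce count. Since $\gamma$ is arbitrarily small, the theorem follows.
\end{proof}

\section{Analysis of the Gaussian line chain}\label{app:gauss}

Except in Appendix~\ref{app:plane}, we work in the setting of Section~\ref{sec:rate}. For $p>h(\ell)$, let $T_p\ell$ be the line obtained by bouncing at level $p$, that is, $T_p\ell=S_\sigma\ell$ with $\sigma=\sqrt{2(p-h(\ell))}$. This is the billiard map of the ellipsoid $\{U\le p\}$. It is a diffeomorphism of $\{h<p\}$ that preserves $\dif\ell$ \cite{Tab}, and $T_p^{-1}\ell=S_{-\sigma}\ell$. The transition operator $P$ of the line chain satisfies
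\begin{equation}\label{eq:pair}
\int g\,Pf\;e^{-h}\,\dif\ell=\int_0^\infty e^{-p}\int_{\{h<p\}}g\,(f\circ T_p)\,\dif\ell\,\dif p.
\end{equation}
Hence $\mu$ is invariant, and the adjoint $P^*$ is obtained by replacing $\xi_k$ by $-\xi_k$ in \eqref{eq:chain}.

A word $\mathbf p=(p_1,\dots,p_n)$ is \emph{admissible} for $\ell$ if $T_{\mathbf p}\ell=T_{p_n}\cdots T_{p_1}\ell$ is defined. The admissible words of length $n$ form an open set homeomorphic to $(0,\infty)^n$. Let $\theta(\ell,\mathbf p)$ be the travel time from the first tangency point to the last.

For $\ell=(x,v)\in\cT$ put $\zeta_j(\ell)=(x_j,v_j)^\top$. Free flight adds a multiple of $v_j$ to $x_j$, and a bounce adds a multiple of $a_jx_j$ to $v_j$. Multiplying these shears gives a matrix $\Lambda_j(\ell,\mathbf p)\in SL_2(\R)$ with
\[
\zeta_j(T_{\mathbf p}\ell)=\Lambda_j(\ell,\mathbf p)\,\zeta_j(\ell).
\]
In particular, $\cT^\circ$ and $\sE^\circ$ are invariant. The maps $T_{\mathbf p}\ell$, $\theta$ and $\Lambda_j$ are real-analytic in $(\ell,\mathbf p)$.

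\subsection{Controllability and convergence}

\begin{lemma}\label{lem:control}
Let $A$ be non-resonant and $\ell\in\cT$.
\begin{enumerate}
\item[(i)] If $\ell\in\cT^\circ$, then $\mathbf p\mapsto(\theta(\ell,\mathbf p),T_{\mathbf p}\ell)$ is a submersion at some admissible word. This part also holds whenever $N=2$ and $a_1<a_2$.
\item[(ii)] If $\zeta_j(\ell)=0$, then every matrix in a neighbourhood of the identity in $SL_2(\R)$ equals $\Lambda_j(\ell,\mathbf p)^{-1}\Lambda_j(\ell,\mathbf p')$ for some admissible words with $T_{\mathbf p}\ell=T_{\mathbf p'}\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: an axis.} Let $\ell=(0,\pm e_k)$, and put $\alpha_j=a_j/a_k$. A bounce at level $a_kt^2/2$ reverses $\ell$, has travel time $2t$, and has matrices
\begin{equation}\label{eq:axis}
\Lambda_j(t)=\begin{pmatrix}1&t\\0&1\end{pmatrix}\begin{pmatrix}1&0\\-2\alpha_j/t&1\end{pmatrix}\begin{pmatrix}1&t\\0&1\end{pmatrix}
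=\begin{pmatrix}1-2\alpha_j&2(1-\alpha_j)t\\-2\alpha_j/t&1-2\alpha_j\end{pmatrix}.
\end{equation}
Consider the curve $\Theta(t)=(2t,(\Lambda_j(t))_{j\ne k})$ in the group $H=\R\times SL_2(\R)^{N-1}$. We claim that $(t_1,\dots,t_n)\mapsto\Theta(t_n)\cdots\Theta(t_1)$ is a submersion somewhere, for some $n$.

Let $\mathsf e_j,\mathsf f_j,\mathsf h_j$ be the standard basis of the $j$-th copy of $\mathfrak{sl}_2$, and let $\mathsf t$ generate the factor $\R$. Then $\omega(t)=\Theta(t)^{-1}\Theta'(t)$ equals $\omega_++t^{-1}\omega_0+t^{-2}\omega_-$, where
\begin{gather*}
\omega_0=4\sum_{j\neq k}\alpha_j(\alpha_j-1)\mathsf h_j,\qquad
\omega_-=2\sum_{j\neq k}\alpha_j(1-2\alpha_j)\mathsf f_j,\\
\omega_+=2\mathsf t+2\sum_{j\neq k}(1-\alpha_j)(1-2\alpha_j)\mathsf e_j.
\end{gather*}
By \eqref{eq:nonres}, all these coefficients are non-zero and the numbers $\alpha_j(\alpha_j-1)$ are distinct. Thus $\omega_+$ is a sum of eigenvectors of $\operatorname{ad}\omega_0$ with distinct eigenvalues, and so is $\omega_-$. It follows that the $\omega(t)$ generate the Lie algebra of $H$.

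Let $\mathfrak s$ be the span of the vectors $\operatorname{Ad}(w^{-1})\omega(t)$, where $w$ runs over all finite products of values of $\Theta$, including the empty product. This space is invariant under $\operatorname{Ad}\Theta(t)^{-1}$. It is then invariant under $\operatorname{Ad}\Theta(t)$ and, by differentiation, under $\operatorname{ad}\omega(t)$. So $\mathfrak s$ is the whole Lie algebra. Now the left-translated partial derivatives of the product map are $\operatorname{Ad}(w_{i-1}^{-1})\omega(t_i)$, with $w_i=\Theta(t_i)\cdots\Theta(t_1)$. Since $\operatorname{Ad}(w_n^{-1})\mathfrak s$ is the whole Lie algebra, a word at which the rank is not full can be extended to a word of larger rank. This proves the claim.

\emph{Step 2: near an axis.} By continuity, for all $\ell$ near $(0,\pm e_k)$, the map
\[
\mathbf p\mapsto\bigl(\theta(\ell,\mathbf p),(\Lambda_j(\ell,\mathbf p))_{j\ne k}\bigr)\in H
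\]
is a submersion at the word found in Step 1. The functions $(\zeta_j)_{j\ne k}$ are coordinates on $\cT$ near each of $(0,\pm e_k)$. The map $\Lambda\mapsto\Lambda\zeta$ is a submersion from $SL_2(\R)$ to $\R^2$ when $\zeta\ne0$, which gives (i) for such $\ell$. For (ii), note that $j\ne k$. Vary $\Lambda_j$ while keeping $\Lambda_i$ fixed for $i\ne j,k$. This does not change $T_{\mathbf p}\ell$.

\emph{Step 3: a general line.} Both properties are invariant under the dilations $(x,v)\mapsto(rx,v)$, $p\mapsto r^2p$. They therefore hold for every line whose direction is close enough to some $\pm e_k$. They also hold for $\ell$ if they hold for some $T_{\mathbf p}\ell$. It remains to steer the direction.

As $p\to\infty$, the direction of $T_p\ell$ tends to $R(v)$, where
\[
R(v)_i=(1-2\varrho a_i)v_i,\qquad\varrho=v^\top Av/|Av|^2.
\]
Let $k$ be the largest index with $v_k\ne0$. Then $\varrho\in[1/a_k,1/a_1]$. On this compact interval, $|1-2\varrho a_i|<2\varrho a_k-1$ for all $i<k$. Hence the iterates of $R$ approach $\{\pm e_k\}$. Since $R$ is continuous, choosing $p_1,p_2,\dots$ successively large brings the direction as close to $\pm e_k$ as we wish.

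\emph{Step 4: the plane.} If $N=2$ and $a_1<a_2$, Steps 1 and 2 apply with $k=1$, because $\alpha_2>1$. A line of $\cT^\circ$ through the origin has positive level after one bounce. At a positive level, \eqref{eq:expf} shows that the iterates of $S_\sigma$ approximate the flow of $\cZ$ as $\sigma\downarrow0$. That flow runs around an ellipse, so its direction passes through $e_1$. We conclude as in Step 3.
\end{proof}

The passage from a submersion to a density is standard for PDMPs; see for instance \cite{BLMZ}. We need a version that also allows the potential to vary.

\begin{lemma}\label{lem:harris}
Suppose that $A$ is non-resonant, or that $N=2$ and $a_1<a_2$.
\begin{enumerate}
\item[(i)] For $z\in\sE^\circ$ there is a function $\delta_z(t)$, tending to zero as $t\to\infty$, with the following property. Let $z_i\to z$, and let $P^{(i)}_t$ be the semigroups, with $\eps=1$, of potentials that satisfy Assumption~\ref{ass:convex} and converge to $U$ in $C^2_{\rm loc}$. Then
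\[
\limsup_{i\to\infty}\|P^{(i)}_t(z_i,\cdot)-P_t(z,\cdot)\|\le\delta_z(t).
\]
\item[(ii)] The kernel $P_1$ is aperiodic and positive Harris recurrent on $\sE^\circ$. As $t\to\infty$, $\|P_t(z,\cdot)-\bar\Pi\|\to0$ uniformly on compact subsets of $\sE^\circ$, and these subsets are small sets.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $n_0$ be the length of the word given by Lemma~\ref{lem:control}(i) for the line $\ell$ of $z$, and put $\delta_z(t)=\P_z(J_t<n_0)$. One more bounce at a fixed level acts on $(\theta,\ell)$ by a local diffeomorphism. So for each $n\ge n_0$ the map in Lemma~\ref{lem:control}(i) is a submersion at some word of length $n$. By analyticity it is a submersion at almost every admissible word of that length.

On $\{J_t=n\}$, the state at time $t$ lies on the line $T_{\mathbf p}\ell$. Its signed distance from the tangency point is $t-\theta(\ell,\mathbf p)$ plus a constant. It is thus a function $F(\mathbf p)$ of the bounce levels, and $F$ is a submersion almost everywhere. The corresponding maps $F_i$ converge to $F$ in $C^1_{\rm loc}$.

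The sub-probability density of $\mathbf p$ on $\{J_t=n\}$ converges in $L^1$. Indeed, the joint density of the first $n+1$ levels is a product of exponential densities and converges almost everywhere, so Scheff\'e's lemma applies. The bounce times converge too, and almost surely none of them equals $t$.

Near a regular point, complete $F$ to a diffeomorphism by adding some of the coordinates of $\mathbf p$, and do the same for $F_i$. The change of variables formula and a partition of unity show that the laws restricted to $\{J_t=n\}$ converge in total variation, and that the limit is absolutely continuous. Summing over $n\ge n_0$ proves (i). It also shows that the singular part of $P_t(z,\cdot)$ has mass at most $\delta_z(t)$.

(ii) Fix $s>0$, and let $O$ be a measurable set with $P_s1_O=1_O$ almost everywhere. Apply (i) with a constant sequence of potentials. Each $z\in\sE^\circ$ has a neighbourhood on which $P_{ks}1_O$, for some $k$, has oscillation less than one. Hence $1_O$ is almost everywhere constant on that neighbourhood. The set $\sE^\circ$ is connected, since its complement has codimension two. So $\bar\Pi(O)\in\{0,1\}$, and $\bar\Pi$ is ergodic for $P_s$.

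A set of positive measure is therefore visited almost surely by the $s$-skeleton from almost every start. The same then holds from every start in $\sE^\circ$, because the singular mass tends to zero. Thus every skeleton is positive Harris recurrent on $\sE^\circ$, and in particular $P_1$ is aperiodic. Convergence from each $z\in\sE^\circ$ follows from \cite[Theorem 13.3.3]{MT}. It is locally uniform by (i), since the distance to $\bar\Pi$ is non-increasing in $t$. Finally, there is a small set of positive measure \cite[Theorem 5.2.2]{MT}. By uniform convergence it is reached from a compact set at a fixed time with probability bounded below, so compact sets are small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plane}}\label{app:plane}

The limit of $\eps^{3/2}\tau^\eps$ is given by Theorem~\ref{thm:cost}. For the bounce count take $f=\sqrt{\kappa/2\pi}$, so that the sum in \eqref{eq:sumb} is $\eps^2n$. By \eqref{eq:sumb} and \eqref{eq:sumc} we may replace $f$ by $\cA_Sf$ in the integral. As $S\to\infty$, $\cA_Sf$ converges uniformly on bands to $\bar f(u)=\oint_uf/\oint_u1$. With \eqref{eq:ode} this gives
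\[
\eps^2J^\eps_{\tau^\eps_\gamma}\to\int_\gamma^{u_0}\frac{\bar f(u)}{\bar D(u)}\,\dif u.
\]
Lemma~\ref{lem:final} allows us to let $\gamma\to0$, and we obtain $n_*$.

If $t<t_*$, the potential at time $t\eps^{-3/2}$ converges to $u(t)>0$. Under $\Pi^\eps$ it converges to zero. The distance therefore tends to one.

Let $t>t'>t_*$, and fix a large $K$. By \eqref{eq:ode} and Lemma~\ref{lem:final}, with probability at least $1-C/K-o(1)$, the sampler reaches a point of $\cT$ with level in $[K\eps/4,K\eps]$ before time $t'\eps^{-3/2}$. Restart it there, and divide space and time by $\sqrt\eps$. We obtain the sampler with target proportional to $\exp(-U_{\sqrt\eps})$, and the time that remains tends to infinity.

As $\eps\to0$, $U_{\sqrt\eps}\to U_0$ in $C^2_{\rm loc}$. The targets converge in total variation, by convexity and dominated convergence. The restarting points are bounded, and each of their limit points has level at least $K/4$ for $U_0$. Such a point belongs to $\sE^\circ$, because in the plane the only excluded lines are the axes.

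By both parts of Lemma~\ref{lem:harris} and monotonicity in time, the distance to equilibrium at the end of the remaining time tends to zero along every convergent sequence of restarting points. It thus tends to zero uniformly over these points. By the strong Markov property, the upper limit of the distance in the theorem is at most $C/K$. Let $K\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:hardy}}\label{app:hardy}

We begin with two drift estimates. Put $\psi_0=\frac12\log\kappa$. This function is bounded and invariant under dilations, and $\cZ\psi_0=b$ by \eqref{eq:gaussGamma}. For a Gaussian potential, $(v^\top\nabla U(y))^2=\kappa(\ell)\sigma^2=\kappa(\ell')\sigma'^2$ at the bounce point $y$. Consequently the travel times before and after the bounce are comparable to $|\sigma|$, and
\begin{equation}\label{eq:jumpbound}
h(S_\sigma\ell)-h(\ell)\le(1-a_1/a_N)\,\sigma^2/2.
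\end{equation}

\begin{lemma}\label{lem:lyap}
\begin{enumerate}
\item[(i)] Let $q>1$ satisfy $q(1-a_1/a_N)<1$, and put $W=\exp(q(h-3\psi_0))$. Then $PW\le(1+C/(1+h))\,W$.
\item[(ii)] Let $\bar P=(P+P^*)/2$, and suppose that the $a_i$ are distinct. There are a positive function $W$ and constants $c,C,K>0$ such that
\[
1-\frac{\bar PW}W\ge\frac c{1+h}-C\,1_{\{h\le K\}}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\ell$ have a large level $u$, and dilate it to level one. Let $f$ be smooth and invariant under dilations. For $|\xi|\le u^{1/10}$, Proposition~\ref{prop:expansion} gives the increments under $S_\xi$:
\begin{align*}
\Delta h&=u^{-1/2}\xi^3b+\tfrac12u^{-1}\xi^4(\cZ b-3b^2)+O(u^{-3/2}|\xi|^5),\\
\Delta f&=u^{-1/2}\xi\,\cZ f+\tfrac12u^{-1}\xi^2(\cZ^2f-b\,\cZ f)+O(u^{-3/2}|\xi|^3).
\end{align*}
The coefficients are evaluated on $\cT_1$. In both parts $W$ is comparable to $e^{qh}$, with $q=1/2$ in (ii). By \eqref{eq:jumpbound}, the ratios $PW/W$ and $\bar PW/W$ are bounded, and the values $|\xi|>u^{1/10}$ contribute $O(u^{-3/2})$ to them.

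(i) The term of order $u^{-1/2}$ in $\Delta\log W$ is a multiple of $\xi^3-3\xi$, which has mean zero. So $PW/W=1+O(1/u)$.

(ii) Let $\Phi^{\cZ}_s$ be the flow of $\cZ$, and define on $\cT_1$
\[
\chi=-\frac12\int_{-S}^S(S-|s|)^2\,b^2\circ\Phi^{\cZ}_s\,\dif s,\qquad\text{so that}\qquad
\cZ^2\chi=2Sb^2-\int_{-S}^Sb^2\circ\Phi^{\cZ}_s\,\dif s.
\]
By Proposition~\ref{prop:gauss} and compactness, $\cZ^2\chi<0$ on $\{b=0\}$ if $S$ is large. Extend $\chi$ to be invariant under dilations, with $\chi=0$ on $\{h=0\}$, and put
\[
W=\exp\bigl(\tfrac12h-2\psi_0+\eta\chi\bigr).
\]
Under $\bar P$ the variable $\xi$ has a symmetric sign, so its odd moments vanish. By \eqref{eq:moments}, up to $O(u^{-3/2})$, the increment $\Delta\log W$ has mean $u^{-1}[-4b^2+\eta(\cZ^2\chi-b\cZ\chi)]$ and second moment $u^{-1}[4b^2+2\eta^2(\cZ\chi)^2]$. Hence
\[
\frac{\bar PW}W=1+\frac1u\Bigl[-2b^2+\eta(\cZ^2\chi-b\,\cZ\chi)+\eta^2(\cZ\chi)^2\Bigr]+O(u^{-3/2}).
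\]
The coefficient of $\eta$ is negative near $\{b=0\}$, and $b^2$ is bounded below elsewhere. For small $\eta>0$ the bracket is therefore negative on the compact set $\cT_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hardy}]
\emph{Step 1: the tails.} We convert the drift estimate into a functional inequality, as in \cite{BBCG}. Integrate
\[
2f(\ell)f(\ell')\le f(\ell)^2\frac{W(\ell')}{W(\ell)}+f(\ell')^2\frac{W(\ell)}{W(\ell')}
\]
against the symmetric measure $\mu(\dif\ell)\bar P(\ell,\dif\ell')$. With Lemma~\ref{lem:lyap}(ii) this gives
\begin{equation}\label{eq:hardytail}
\cE(f)\ge c\int\frac{f^2}{1+h}\,\dif\mu-C\int_{\{h\le K\}}f^2\,\dif\mu.
\end{equation}

\emph{Step 2: an invariant measure.} Suppose that the proposition fails. Exhausting $\cT^\circ$ by compact sets, we find $f_n$ such that
\[
\int\frac{f_n^2}{1+h}\,\dif\mu=1,\qquad\cE(f_n)\to0,\qquad f_n\to0\ \text{ in }L^2_{\rm loc}(\cT^\circ).
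\]
Along a subsequence, $f_n^2\,\dif\ell$ converges vaguely to a Radon measure $\nu$ carried by $\cT\setminus\cT^\circ$. It is non-zero by \eqref{eq:hardytail}, since $\{h\le K\}$ is compact. Choose $j$ with $\nu(\zeta_j=0)>0$.

Lift $f_n^2\,\dif\ell$ to $\cT\times\R\mathrm P^1$ by the map $\ell\mapsto(\ell,[\zeta_j(\ell)])$, which is defined almost everywhere. Along a further subsequence the lifts converge vaguely to a measure $\nu(\dif\ell)\,m_\ell$, where each $m_\ell$ is a probability measure on $\R\mathrm P^1$.

By \eqref{eq:pair} we may also assume that $f_n\circ T_p-f_n\to0$ in $L^2(\{h<p\},\dif\ell)$ for almost every $p$. Since $T_p$ preserves $\dif\ell$, the limit measure on $\{h<p\}\times\R\mathrm P^1$ is invariant under
\[
(\ell,[\zeta])\mapsto(T_p\ell,[\Lambda_j(\ell,p)\zeta]).
\]
This holds for almost every $p$, and then for every $p$ by continuity against compactly supported test functions. In other words, each $T_p$ preserves $\nu$ on $\{h<p\}$, and
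\begin{equation}\label{eq:equivariant}
m_{T_p\ell}=\Lambda_j(\ell,p)_*m_\ell\qquad\text{for $\nu$-almost every }\ell\in\{h<p\}.
\end{equation}

\emph{Step 3: a contradiction.} By Lusin's theorem there is a compact set $F\subset\{\zeta_j=0\}$, with $\nu(F)>0$, on which $\ell\mapsto m_\ell$ is weakly continuous. Let $d=\dim\cT$, and let $B_r$ denote balls centred at $\ell_*$ in a chart. By the differentiation theorem for Radon measures \cite[Chapter 2]{Mat}, $\nu$-almost every $\ell_*\in F$ satisfies
\[
\frac{\nu(B_r\setminus F)}{\nu(B_r)}\to0\quad(r\to0),\qquad\liminf_{r\to0}r^{-d}\nu(B_r)>0.
\]
Fix such a point. Let $\Lambda\in SL_2(\R)$ be close to the identity, and let $\mathbf p,\mathbf p'$ be the words given for $\ell_*$ and $\Lambda$ by Lemma~\ref{lem:control}(ii). The local diffeomorphism $g=T_{\mathbf p}^{-1}T_{\mathbf p'}$ fixes $\ell_*$ and preserves $\nu$.

Choose $L>1$ with $gB_r\subset B_{Lr}$ for small $r$. The lower density bound implies that $\nu(B_{Lr})\le2L^d\nu(B_r)$ along some sequence $r\to0$. Along this sequence,
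\[
\nu\bigl(B_r\setminus(F\cap g^{-1}F)\bigr)\le2\,\nu(B_{Lr}\setminus F)=o(\nu(B_r)).
\]
So $F\cap g^{-1}F$ has positive measure in every neighbourhood of $\ell_*$. By \eqref{eq:equivariant}, it contains points $\ell\to\ell_*$ with
\[
m_{g\ell}=\bigl(\Lambda_j(g\ell,\mathbf p)^{-1}\Lambda_j(\ell,\mathbf p')\bigr)_*m_\ell.
\]
Continuity on $F$ gives $m_{\ell_*}=\Lambda_*m_{\ell_*}$. Thus $m_{\ell_*}$ is invariant under a neighbourhood of the identity, and hence under $SL_2(\R)$. No probability measure on $\R\mathrm P^1$ has this property: rotations force it to be uniform, and diagonal matrices do not preserve the uniform measure.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

After the first bounce, the travel times are comparable to the independent variables $\xi_k$. Chernoff's bound gives a constant $C_0$, depending only on $A$, such that for every $z$ and all large $t$,
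\begin{equation}\label{eq:clock}
\P_z\bigl(t/C_0\le J_t\le C_0t\bigr)\ge1-e^{-t/C_0}.
\end{equation}

\begin{proof}[Proof of (i)]
Take $q$ and $W$ from Lemma~\ref{lem:lyap}(i), and choose $\eta>0$ with $q(1-\eta)>1$. For $L\ge1$, distinguishing between $h>\eta L$ and $h\le\eta L$ gives
\[
PW\le\Bigl(1+\frac C{\eta L}\Bigr)W+Ce^{q\eta L}.
\]
By \eqref{eq:jumpbound}, $\E_zW(\ell_1)<\infty$ for every $z\in\sE$. Iteration, Markov's inequality and a union bound give
\[
\P_z\Bigl(\max_{k\le n}h(\ell_k)\ge L\Bigr)\le C_z\,n^2\exp\Bigl(\frac{Cn}{\eta L}-q(1-\eta)L\Bigr).
\]
Take $n=\lceil C_0t\rceil$ and $L=M\sqrt n$, with $M$ large and independent of $z$. Together with \eqref{eq:clock}, this shows that $P_t(z,\{h\ge L\})\le e^{-q'L}$ for some $q'>1$ and all large $t$.

Under $\bar\Pi$, the variable $2h$ has the chi-squared distribution with $N-1$ degrees of freedom. So $\bar\Pi(h\ge L)\ge cL^{-1/2}e^{-L}$. For large $t$ the two probabilities differ by at least $e^{-2L}$.
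\end{proof}

For the upper bound we use the following case of \cite[Theorem 2.1]{TT}. Suppose that an aperiodic positive Harris chain has a small set whose return time $\tau$ satisfies $\E_ze^{c\sqrt\tau}\le C$ for all $z$ in that set. Then, for every $c'<c$ and almost every start, its total variation distance to equilibrium after $n$ steps is $o(e^{-c'\sqrt n})$.

\begin{proof}[Proof of (ii)]
\emph{Step 1: visits of the line chain.} Let $\mathcal K$ be the set in Proposition~\ref{prop:hardy}. Taking $f=1$ there shows that it has positive measure. Call step $k$ \emph{good} if $\ell_{k-1}\in\mathcal K$ and $E_k\ge a_N/2$. Let $G_n$ be the number of good steps up to $n$.

For $L\ge1$, define an operator on $L^2(\{h\le L\},\mu)$ by
\[
Qf(\ell)=\E_\ell\bigl[w\,f(\ell_1)\bigr],\qquad w=2^{-G_1},
\]
where $f$ is extended by zero. By stationarity and Proposition~\ref{prop:hardy},
\begin{align*}
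\langle f,(I-Q)f\rangle&=\E_\mu\Bigl[\frac w2\bigl(f(\ell_1)-f(\ell_0)\bigr)^2+\frac{1-w}2\bigl(f(\ell_0)^2+f(\ell_1)^2\bigr)\Bigr]\\
&\ge\frac12\cE(f)+\frac{e^{-a_N/2}}4\int_{\mathcal K}f^2\,\dif\mu\ \ge\ \frac cL\int f^2\,\dif\mu.
\end{align*}
Hence $e^{n(Q-I)}$ has norm at most $e^{-cn/L}$. The numbers
\[
\langle1,Q^m1\rangle=\E_\mu\Bigl[2^{-G_m};\ \max_{k\le m}h(\ell_k)\le L\Bigr]
\]
are non-increasing in $m$, and a Poisson variable with mean $n$ is at most $n$ with probability at least $1/2$. Therefore $\langle1,Q^n1\rangle\le2\langle1,e^{n(Q-I)}1\rangle\le2e^{-cn/L}$. With $L=\sqrt n$ we obtain
\begin{equation}\label{eq:visits}
\E_\mu2^{-G_n}\le2e^{-c\sqrt n}+(n+1)\,\mu(h>\sqrt n)\le Ce^{-c_1\sqrt n}
\end{equation}
for some $c_1>0$.

\emph{Step 2: visits of the skeleton.} By \eqref{eq:visits}, $\sum_ne^{c_1\sqrt n/2}\,\E_\ell2^{-G_n}$ is finite for almost every line $\ell$. It remains finite for a start at any point $z$ of such a line, because the line chain is then either unchanged or conditioned on an event of positive probability for $E_1$.

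At a good step $k\ge2$, the particle travels for at least one unit of time after the tangency point. It therefore lies, at an integer time, in the compact set
\[
\hat{\mathcal K}=\{(x+sv,v):(x,v)\in\mathcal K,\ 0\le s\le1\}\subset\sE^\circ.
\]
Different good steps give different integer times. Let $Y_m$ count the integer times up to $m$ at which the process is in $\hat{\mathcal K}$. By Markov's inequality and \eqref{eq:clock}, there is $c_2>0$ such that
\[
g(z)=\sup_m\ e^{c_2\sqrt m}\,\P_z(Y_m<c_2\sqrt m)
\]
is finite for almost every $z$.

\emph{Step 3: return times.} Choose $M$ so that $\mathcal C=\hat{\mathcal K}\cap\{g\le M\}$ has positive measure. By Lemma~\ref{lem:harris}(ii), $\mathcal C$ is small, and there are an integer $m_0$ and $\eta\in(0,1)$ such that $P_{m_0}(z,\mathcal C)\ge\eta$ for all $z\in\hat{\mathcal K}$. Let $\tau$ be the return time of the unit skeleton to $\mathcal C$. Apply the strong Markov property at successive visits to $\hat{\mathcal K}$ that are at least $m_0$ apart. For $z\in\mathcal C$ this gives
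\[
\P_z(\tau>m+m_0)\le Me^{-c_2\sqrt m}+(1-\eta)^{\lfloor c_2\sqrt m/m_0\rfloor}.
\]
Thus $\sup_{z\in\mathcal C}\E_ze^{c\sqrt\tau}<\infty$ for some $c>0$. The theorem of \cite{TT} gives the upper bound at integer times. Since the distance to $\bar\Pi$ is non-increasing, the bound holds at all large times after decreasing $c$.
\end{proof}

\end{document}
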